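\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Q}{\mathbb Q}
\newcommand{\E}{\mathbb E}

\title{Undecidability of Preference Robust Optimization\\ and Stochastic Dominance with Four Attributes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu and Xu \cite{WX22} approximate the preference robust modified optimized certainty equivalent (RMOCE) of a single-attribute income by linear programs and leave the multiattribute model for future research. With several attributes, one often knows that the utility function is concave and which attributes are substitutes or complements. Either piece of information alone reduces a worst-case expected utility to a linear program. In this paper, we prove that the two together make it uncomputable, for every fixed number $m\geq4$ of attributes and every pattern of substitutes and complements. First, stochastic dominance between two finitely supported rational lotteries is undecidable, and so is the existence of a utility function with finitely many prescribed values. Second, when the ambiguity set is an $L^1$ or sup-norm ball of radius $r\leq1$ around an additive utility function, cut by two pairwise comparisons, no algorithm approximates the RMOCE within $(1-\epsilon)r$. For the sup norm, accuracy $r$ is trivial. With three comparisons, the RMOCE can be a noncomputable real number. The proofs embed infinite translation invariant linear programs in faces of the cone of admissible utility functions. We also show that Slater's condition restores approximability under a Lipschitz bound.
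\end{abstract}

\section{Introduction}

Consider a decision maker (DM) whose future income is a random variable $\xi$ on a probability space $(\Omega,\mathcal F,\mathbb P)$, and who may consume an amount $x$ of it in advance. Ben-Tal and Teboulle \cite{BTT86} value this opportunity by the optimized certainty equivalent $\sup_x\{x+\E[u(\xi-x)]\}$, where $u$ is the DM's utility function. Wu and Xu \cite{WX22} measure both terms in units of utility and obtain
\begin{equation}
{\rm (MOCE)}\qquad M_u(\xi):=\sup_x\;\{u(x)+\E[u(\xi-x)]\}.
\end{equation}
If $u$ is only known to belong to an ambiguity set $\mathcal U$, they use
\begin{equation}\label{eq:RMOCE}
{\rm (RMOCE)}\qquad R(\xi):=\sup_x\inf_{u\in\mathcal U}\;\{u(x)+\E[u(\xi-x)]\}.
\end{equation}
For a Kantorovich ball of concave utility functions, they restrict $u$ to be piecewise linear, treat the inner problem by linear programming and bound the error by a multiple of the mesh size. In \cite[Section 5.2]{WX22} they let $\xi$ and $x$ be vectors of $m$ attributes and leave the analysis open.

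The basic question about this extension concerns preference robust optimization (PRO) as a whole: can the worst case still be computed? A multiattribute utility function has two standard shape properties. One is concavity, which expresses aversion to mean-preserving spreads (Rothschild and Stiglitz \cite{RS70}). The other is the sign of its cross derivatives. Richard \cite{Ric75} and Epstein and Tanny \cite{ET80} identify nonpositive cross derivatives, that is, submodularity, with aversion to correlation between attributes. Nonnegative cross derivatives describe complements. Requirements of the two kinds are often imposed together, for instance by Tsui \cite{Tsu99} in the measurement of inequality and by Quah \cite{Qua07} in demand theory.

Each property alone is well understood. Concavity on finitely many points is described by the inequalities of Afriat \cite{Afr67}. Armbruster and Delage \cite{AmD15} use inequalities of this kind to turn PRO with elicited pairwise comparisons into a linear program, and Haskell et al.~\cite{HHX18} develop a support function approach for several attributes. Sign conditions reduce to a finite grid. Meyer and Strulovici \cite{MS15} exploit this to characterize the supermodular order by elementary transfers, and M\"uller and Scarsini \cite{MS12} treat functions which are submodular and concave in each attribute separately. Wu et al.~\cite{WZWX23} extend piecewise linear approximation to multiattribute PRO with a correlation averse DM. For recent tractable relaxations of multivariate dominance, see Light \cite{Lig26}.

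The closest work on computational limits concerns interpolation. Seshadhri and Vondr\'ak \cite{SV14} and Bhaskar and Kumar \cite{BK18} study the extension of finitely many values to a submodular function, and the latter also to a convex function. Cibulka et al.~\cite{CMP15} show that interpolation by functions with a convex derivative has no local characterization, although it reduces to semidefinite programming. All of these problems are decidable. We know of no earlier undecidability result for such shape constraints in a fixed dimension.

In this paper, we show that concavity together with sign conditions can simulate any computation. The following statements hold for each fixed $m\geq4$ and each choice of signs, and all input data are finite and rational.
\begin{itemize}
\item[(a)] It is undecidable whether every admissible DM prefers one given lottery to another (Theorem \ref{th:dom}). As a consequence, this order is not generated by finitely many elementary transfers (Corollary \ref{cor:transfers}).
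\item[(b)] For a ball of radius $r$ cut by two pairwise comparisons, no algorithm computes the RMOCE within $(1-\epsilon)r$, even for a sure income. With three comparisons the RMOCE can be a noncomputable number (Theorem \ref{th:rmoce}).
\item[(c)] It is undecidable whether finitely many values can be interpolated by an admissible function (Theorem \ref{th:interp}).
\end{itemize}
So the model has, in general, neither an exact linear or semidefinite reformulation nor a discretization with a computable error bound tending to zero. The obstruction in (b) comes from comparisons that violate Slater's condition (Proposition \ref{p:slater}). Statement (a) involves no elicited information at all.

The main step is Theorem \ref{th:embed}. It shows that one indifference between two finite lotteries can impose on $u$ a continuum of linear inequalities, which relate its values at $t$ to its values at multiples $\alpha t$. The proofs borrow several devices. Writing linear inequalities through equal flows is modelled on Itai \cite{Ita78}. Coding a machine by prime powers and residues is due to Minsky \cite{Min67} and Conway \cite{Con72}, and Koiran and Moore \cite{KM99} detect residues by trigonometric functions. The noncomputable number in (b) is a series of the kind introduced by Specker \cite{Spe49}.

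Section \ref{sec:prop} sets up the multiattribute model. Section \ref{sec:embed} proves the embedding theorem, and Section \ref{sec:lattice} applies it to infinite linear programs. Section \ref{sec:comp} derives (a)--(c). Section \ref{sec:ext} discusses other utility classes and Slater's condition, and Section \ref{sec:concl} concludes.

\section{Properties of the multiattribute model}\label{sec:prop}

We first fix the class of utility functions. Let $T:=[0,1]^m$, with lowest corner $\mathbf 0$ and highest corner $\mathbf 1$, and let $e_i$ denote the unit vectors. A \emph{sign pattern} $s$ assigns a number $s_{ij}=s_{ji}\in\{-1,1\}$ to each pair of distinct attributes. For a box $B$, let $\mathscr C_s(B)$ be the cone of continuous concave functions $u:B\to\R$ such that
\begin{equation}\label{eq:sign}
s_{ij}\bigl(u(w+he_i+h'e_j)-u(w+he_i)-u(w+h'e_j)+u(w)\bigr)\geq0
\end{equation}
whenever $i\ne j$, $h,h'>0$ and the four points lie in $B$. The pattern $s\equiv-1$ is submodularity and $s\equiv1$ is supermodularity. Put
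$$
\mathscr U_s:=\{u\in\mathscr C_s(T): u\text{ is nondecreasing},\ u(\mathbf 0)=0,\ u(\mathbf 1)=1\}.
$$
Lipschitz moduli on $T$ refer to the maximum norm. The function $u^{\rm lin}(w):=\frac1m\sum_iw_i$ belongs to $\mathscr U_s$ and has modulus $1$. In (\ref{eq:RMOCE}), $x$ ranges over the points of $T$ with $\xi-x\in T$ almost surely.

A \emph{lottery} takes finitely many rational values in $T$ with rational probabilities. A \emph{test} is a functional $\Phi(u)=\sum_kc_ku(w^k)$ with finitely many rational points $w^k$ and rational coefficients summing to zero. It is \emph{balanced} if it vanishes on affine functions. Every test is a positive multiple of $\E[u(\xi)]-\E[u(\eta)]$ for two lotteries $\xi,\eta$, which have equal means if the test is balanced. A constraint $\Phi(u)\leq0$ is therefore a \emph{pairwise comparison} in the sense of \cite{AmD15}.

Suppose that we minimize the expected utility of a lottery under finitely many comparisons. If (\ref{eq:sign}) is dropped, Afriat's inequalities give a finite linear program. If concavity is dropped, or is required only in each attribute separately, it suffices to work on the product grid generated by the data, because multilinear interpolation preserves the remaining conditions. This gives a finite linear program again. We are interested in the case where neither is dropped.

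\begin{prop}\label{p:basic}
The following assertions hold.
\begin{itemize}
\item[(i)] If $\emptyset\neq\mathcal U\subset\mathscr U_s$ and $\xi\equiv2w$ with $w\in T$, then $R(\xi)=2\inf_{u\in\mathcal U}u(w)$.
\item[(ii)] If $u\in\mathscr C_s(T)$ is Lipschitz, there are $\kappa>0$ and $\hat u\in\mathscr U_s$ with modulus at most $2$ such that $\hat u-\kappa u$ is affine.
\item[(iii)] Every $u\in\mathscr U_s$ is a uniform limit of polynomials in $\mathscr U_s$ with rational coefficients. If $u$ has modulus at most $L$, where $L>1$, the polynomials can be chosen with modulus at most $L$.
\end{itemize}
\end{prop}

\begin{proof}
Part (i). By concavity $u(x)+u(2w-x)\leq2u(w)$, with equality at $x=w$.

Part (ii). Take $\hat u:=(u-u(\mathbf 0)+Mu^{\rm lin})/(u(\mathbf 1)-u(\mathbf 0)+M)$ with $M$ large.

Part (iii). The function $u((1-2\epsilon)w+\epsilon\mathbf 1)$ is defined on a neighbourhood of $T$. Mollify it and add $\epsilon$ times
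$$
\sum_{i<j}s_{ij}w_iw_j-m\sum_iw_i^2+4m\sum_iw_i .
$$
On $T$ the result has positive first derivatives, a negative definite Hessian and cross derivatives of strict sign $s$. These properties survive approximation in $C^2(T)$ by a rational polynomial, which we then normalize. Each step increases the modulus by an arbitrarily small amount. For the last claim, first mix $u$ slightly with $u^{\rm lin}$ to make its modulus smaller than $L$.
\end{proof}

We will use the theorem of Tarski \cite{Tar51} that first order sentences about the ordered field $\R$ are decidable. It shows, for example, that membership of a rational polynomial in $\mathscr U_s$ is decidable. We also need two results of Topkis \cite{Top78}. A function on a product of finitely many chains is submodular if it is submodular in each pair of variables. Its minimum over one variable, if finite, is then submodular in the others.

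\section{Embedding functional inequalities}\label{sec:embed}

\subsection{Dilation systems}

\begin{definition}
A \emph{dilation system} for functions $g_1,\dots,g_J:[0,1]\to\R$ consists of the following conditions.
\begin{itemize}
\item[(D1)] $g_j(t)\geq0$ for all $j$ and all $t\in[0,1]$.
\item[(D2)] Finitely many inequalities of the form $\sum_kc_kg_{j_k}(\alpha_kt)\geq0$ for all $t\in[0,1]$. The sums are finite, $c_k\in\Q$ and $\alpha_k\in\Q\cap(0,1]$.
\item[(D3)] $g_j=0$ on a finite set $F_j\subset\Q\cap[0,1]$. This set contains $0$, $1$ and every $\alpha$ such that $g_j(\alpha t)$ occurs in (D2).
\end{itemize}
An \emph{$\epsilon$-solution} satisfies (D1) and (D2) with right hand side $-\epsilon$, and $|g_j|\leq\epsilon$ on $F_j$.
\end{definition}

For $\varphi:[0,1]\to\R$ and $\alpha,t\in[0,1]$, define the deviation from the chord by
$$
[\varphi]_\alpha(t):=\varphi(\alpha t)-(1-t)\varphi(0)-t\varphi(\alpha),\qquad[\varphi]:=[\varphi]_1 .
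$$
It is linear in $\varphi$ and vanishes for affine $\varphi$, so $[[\varphi]]_\alpha=[\varphi]_\alpha$. Its absolute value is at most the oscillation $\sup\varphi-\inf\varphi$. Moreover,
\begin{equation}\label{eq:chord}
0\leq[\varphi]\leq2[\varphi](\tfrac12)\ \text{ if $\varphi$ is concave},\qquad
[\varphi]\geq-\varphi(0)-\varphi(1)\ \text{ if }\varphi\geq0 .
\end{equation}
For the upper bound, write $\frac12$ as a convex combination of $t$ and an endpoint, in which $t$ has weight at least $\frac12$. As usual, $C^{1,1}$ denotes the functions with a Lipschitz derivative.

\begin{theorem}\label{th:embed}
Let $m\geq4$, and let a sign pattern $s$ and a dilation system be given. There are a balanced test $V$ with points in ${\rm int}\,T$ and rational affine maps $P_j,P_j':[0,1]\to{\rm int}\,T$ such that, with
$$
g_j^u:=[u\circ P_j-u\circ P_j'],
$$
the following assertions hold.
\begin{itemize}
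\item[(i)] For every $u\in\mathscr C_s(T)$, we have $V(u)\geq0$, and $g^u$ is a $V(u)$-solution.
\item[(ii)] For every solution $g$ of class $C^{1,1}$, there is a Lipschitz $u\in\mathscr C_s(T)$ with $V(u)=0$ and $g^u=g$. In addition, $u$ is rational at the points of $V$, and $u\circ P_j-g_j$ and $u\circ P_j'$ are polynomials with rational coefficients.
\end{itemize}
\end{theorem}

The rest of the section proves the theorem. Two attributes will index twelve slices of $u$, each a function of two further attributes $x$ and $y$. Sign conditions can force a slice to be \emph{separable}, that is, of the form $X(x)+Y(y)$, and they can compare different slices at the same point. Concavity can force a slice to be affine along a slanted segment. Together they compare a function of $x$ with a function of $y$ along a line of prescribed slope, and this produces dilations.

\subsection{Reduction to separable functions}

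We clear denominators, repeat terms and pad with terms $g_1(0\cdot t)=0$. Each inequality in (D1) and (D2) then takes the form
\begin{equation}\label{eq:normal}
\sum_{k\in\rho}\bigl(g_{i(k)}(\alpha_kt)-g_{j(k)}(\beta_kt)\bigr)\geq0,
\qquad\alpha_k\in F_{i(k)},\quad\beta_k\in F_{j(k)} .
\end{equation}
We number the terms so that the index sets $\rho$ are intervals of integers which partition $\{J+1,\dots,K\}$. These sets and the singletons $\{1\},\dots,\{J\}$ are called \emph{blocks}. Let $\sigma$ send each index to the next one in its block, and the last one to the first.

Put $A:=4K^2+2$, $Z_0:=[0,A]^2$ and $Z:=[-1,A+1]^2$. For $1\leq k,k'\leq K$, the \emph{cell} $(k,k')$ is the square $[4k,4k+1]\times[4Kk'-1,4Kk']\subset Z_0$. It contains the parametrized segments
$$
\gamma(k,\alpha;k',\beta):\ t\mapsto(4k+\alpha t,\,4Kk'-\beta t),\qquad t\in[0,1].
$$
We use three families of segments:
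\begin{align*}
\Gamma_1&:=\{\gamma(k,1;k,1):k\leq K\},\qquad
\Gamma_2:=\{\gamma(k,1;\sigma(k),1):k\leq K\},\\
\Gamma_3&:=\{\gamma(j,1;j,1):j\leq J\}\cup
\{\gamma(k,1;i(k),\alpha_k),\ \gamma(j(k),\beta_k;k,1):J<k\leq K\}.
\end{align*}
Each family has at most one segment in any cell. If a cell contains segments of both $\Gamma_1$ and $\Gamma_2$, the two coincide.

For a separable function $D^l(x,y)=X^l(x)+Y^l(y)$, write $X_k^l(t):=X^l(4k+t)$ and $Y_k^l(t):=Y^l(4Kk-t)$. Then
$$
[D^l\circ\gamma(k,\alpha;k',\beta)]=[X_k^l]_\alpha+[Y_{k'}^l]_\beta .
$$
Below, $D^3$ always stands for $D^1+D^2$, with $X^3=X^1+X^2$ and $Y^3=Y^1+Y^2$.

\begin{lem}\label{l:sep}
\begin{itemize}
\item[(i)] Let $D^1,D^2$ be separable and $\epsilon\geq0$. Assume $[D^l\circ\gamma]\geq-\epsilon$ for $\gamma\in\Gamma_l$, $l=1,2$, and $[D^3\circ\gamma]\leq\epsilon$ for $\gamma\in\Gamma_3$. Then $g_j:=[X_j^3]$, $j\leq J$, satisfy
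\begin{equation}\label{eq:chordform}
\sum_{k\in\rho}\bigl([g_{i(k)}]_{\alpha_k}-[g_{j(k)}]_{\beta_k}\bigr)\geq-7K\epsilon
\end{equation}
for every inequality (\ref{eq:normal}).
\item[(ii)] Let $g$ be a solution of class $C^{1,1}$. There are separable Lipschitz functions $D^1,D^2\in C^{1,1}(\R^2)$ which vanish at the corners of all cells and of $Z_0$, and satisfy
$$
D^1=0\text{ on }\Gamma_1,\quad D^2\geq0\text{ on }\Gamma_2,\quad D^3=0\text{ on }\Gamma_3,\quad D^3(4j+t,0)=g_j(t).
$$
\end{itemize}
\end{lem}

\begin{proof}
Part (i). Summing the assumptions on $\Gamma_1$ and $\Gamma_2$ over a block $\rho$ gives
\begin{equation}\label{eq:block}
\sum_{k\in\rho}\bigl([X_k^3]+[Y_k^3]\bigr)\geq-2|\rho|\epsilon .
\end{equation}
For $j\leq J$, this and the segment $\gamma(j,1;j,1)\in\Gamma_3$ show that $-2\epsilon\leq g_j+[Y_j^3]\leq\epsilon$. Hence $|[g_j]_\alpha+[Y_j^3]_\alpha|\leq3\epsilon$ for every $\alpha$. For $k>J$, the other segments of $\Gamma_3$ now give
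$$
[X_k^3]\leq\epsilon-[Y^3_{i(k)}]_{\alpha_k}\leq[g_{i(k)}]_{\alpha_k}+4\epsilon,\qquad
[Y_k^3]\leq\epsilon-[g_{j(k)}]_{\beta_k}.
$$
Substitution in (\ref{eq:block}) proves (\ref{eq:chordform}).

Part (ii). Put $X_j^3:=g_j$ and $Y_j^3:=-g_j$ for $j\leq J$, and
$$
X_k^3(t):=g_{i(k)}(\alpha_kt),\qquad Y_k^3(t):=-g_{j(k)}(\beta_kt)\qquad\text{for }k>J .
$$
Then $D^3=0$ on $\Gamma_3$. The functions $\Delta_k:=X_k^3+Y_k^3$ have a nonnegative sum over each block. For $k$ in the block $\rho$, put
$$
X_k^2:=\sum_{k'\in\rho,\,k'\leq k}\Delta_{k'},\qquad Y_k^2:=-\sum_{k'\in\rho,\,k'<k}\Delta_{k'} .
$$
The function $X_k^2+Y^2_{\sigma(k)}$ equals the sum over the block if $k$ is its last index, and is zero otherwise. So $D^2\geq0$ on $\Gamma_2$. Since $X_k^2+Y_k^2=\Delta_k$, the function $D^1:=D^3-D^2$ vanishes on $\Gamma_1$. All the pieces vanish at $t=0$ and $t=1$ by (D3). Finally, we have prescribed each of $X^2,X^3,Y^2,Y^3$ on disjoint closed subintervals of $(0,A)$. Extend them to $C^{1,1}$ functions with support in $(0,A)$.
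\end{proof}

\subsection{Error bound on the embedded system}

It suffices to prove Theorem \ref{th:embed} for $m=4$. For larger $m$, we fix the other attributes at $\frac12$ in (i) and let $u$ be independent of them in (ii). Call the four attributes $a,b,x,y$, and write $z=(x,y)$. The theorem is unaffected by rational affine changes of single coordinates, except that reversing a coordinate reverses the signs in which it occurs. We may therefore assume
$$
s_{ab}=s_{xy}=-1
$$
and replace $T$ by the box $T':=[-1,3]\times[-1,4]\times Z$.

\begin{proof}[Proof of Theorem \ref{th:embed} (i)]
Write $u_{ij}(z):=u(i,j,z)$ for integers $0\leq i\leq2$ and $0\leq j\leq3$. Put
\begin{align*}
E^1&:=(u_{12}-u_{02})-(u_{13}-u_{03}),&W^1&:=u_{03},\\
E^2&:=(u_{22}-u_{12})-(u_{23}-u_{13}),&W^2&:=u_{13},\\
E^3&:=(u_{20}-u_{00})-(u_{21}-u_{01}),&W^3&:=u_{20}.
\end{align*}
Since $s_{ab}=-1$, each $E^l$ is nonnegative. Let $z^+$ and $z^-$ be the corners of $Z_0$ where $s_{bx}x+s_{by}y$ is largest and smallest. Let $V_0(u)$ be the sum of all the quantities
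\begin{align}
&u_{i2}(A,0)+u_{i2}(0,A)-u_{i2}(0,0)-u_{i2}(A,A),&&i=0,1,2,\label{eq:V1}\\
&(u_{i2}-u_{i1})(z^+)-(u_{i2}-u_{i1})(z^-),&&i=0,2,\label{eq:V2}\\
&E^l(\gamma(0))+E^l(\gamma(1))+2[W^l\circ\gamma](\tfrac12),&&\gamma\in\Gamma_l,\ l=1,2,3.\label{eq:V3}
\end{align}
Each is a balanced test and is nonnegative on $\mathscr C_s(T')$. Each is therefore at most $\epsilon:=V_0(u)$. We draw one conclusion from each type.

First, let $S_i(x,y):=u_{i2}(x,0)+u_{i2}(0,y)-u_{i2}(0,0)$. The left hand side of (\ref{eq:sign}) is additive over rectangles, so (\ref{eq:V1}) gives $0\leq S_i-u_{i2}\leq\epsilon$ on $Z_0$.

Second, $u_{i2}-u_{i1}$ is monotone in $x$ and in $y$, in the directions $s_{bx}$ and $s_{by}$. For $i=0,2$, its oscillation on $Z_0$ is (\ref{eq:V2}) and is at most $\epsilon$.

Third, we have the identities
$$
u_{12}-u_{02}=E^1+u_{13}-W^1,\quad
u_{22}-u_{12}=E^2+u_{23}-W^2,\quad
u_{01}-u_{21}=E^3+u_{00}-W^3 .
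$$
All slices are concave. By (\ref{eq:chord}) and (\ref{eq:V3}), the $l$th of these three functions has chord deviation at least $-\epsilon$ along every $\gamma\in\Gamma_l$.

Put $D^1:=S_1-S_0$ and $D^2:=S_2-S_1$. The separable functions $D^1$, $D^2$ and $-D^3$ differ from the three functions above by terms of oscillation at most $4\epsilon$ on $Z_0$. So Lemma \ref{l:sep} (i) applies with $5\epsilon$ in place of $\epsilon$. Its functions $g_j$ are the $g_j^u$ defined by
$$
P_j(t):=(2,2,4j+t,0),\qquad P_j'(t):=(0,2,4j+t,0).
$$
Thus $g^u$ satisfies (\ref{eq:chordform}) with right hand side $-35K\epsilon$. For the inequalities (D1), this says $g_j^u\geq-35K\epsilon$. Hence every summand of the balanced test
$$
V_1(u):=35KV_0(u)+\sum_{j\leq J}\sum_{\zeta\in F_j}\bigl(g_j^u(\zeta)+35KV_0(u)\bigr)
$$
is nonnegative, and $|g_j^u|\leq V_1(u)$ on $F_j$. We have $g_j^u(0)=0$, so $g_j^u(\alpha t)=[g_j^u]_\alpha(t)+tg_j^u(\alpha)$. The left hand side of (\ref{eq:normal}) is therefore at least $-(2K+1)V_1(u)$. It is a positive integer multiple of the left hand side of the original inequality, and the assertion follows with $V:=(2K+1)V_1$.
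\end{proof}

\subsection{Construction of the utility function}

For part (ii) we will prescribe the twelve slices. The next lemma fills in the rest of the box.

\begin{lem}\label{l:ext}
Let $h_{ij}:Z\to\R$ for $0\leq i\leq2$ and $0\leq j\leq3$. Assume: (a) each $h_{ij}$ is Lipschitz, concave and submodular, (b) $h_{i+1,j}-h_{ij}$ is nonincreasing in $j$, (c) $h_{i1}+|z|^2$ and $h_{i2}+|z|^2$ are concave, (d) $s_{bv}(h_{i2}-h_{i1})$ is nondecreasing in $v$ for $v\in\{x,y\}$. Then there is a Lipschitz $u\in\mathscr C_s(T')$ with
$$
u_{ij}=h_{ij}+\lambda_i+\mu_j,
$$
where $\lambda_i,\mu_j$ are rational affine functions of $z$ and $\mu_2-\mu_1$ is constant.
\end{lem}

\begin{proof}
Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,\frac13]$ and $\chi=1$ on $[\frac23,\infty)$. Put $\phi_0(a):=1-\chi(a)$, $\phi_1(a):=\chi(a)-\chi(a-1)$ and $\phi_2(a):=\chi(a-1)$. Define the partition of unity $\psi_0(b),\dots,\psi_3(b)$ in the same way, and let
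$$
\bar u(a,b,z):=\sum_{i,j}\phi_i(a)\psi_j(b)h_{ij}(z).
$$
Let $\vartheta$ be the convex $C^{1,1}$ function which vanishes on $(-\infty,\frac14]$ and whose second derivative is the indicator of $[\frac14,\frac34]$. Put $\eta:=1/(12(A+1))$, so that $\eta|x|,\eta|y|\leq\frac1{12}$ on $Z$. Define
$$
\Theta:=\sum_{v\in\{x,y\}}\Bigl(\sum_{i\in\{0,1\}}\vartheta(a-i-s_{av}\eta v)+\sum_{j\in\{0,2\}}\vartheta(b-j-s_{bv}\eta v)\Bigr)
$$
and
$$
u:=\bar u-M\Theta-M'(a^2+b^2),
$$
where the positive integers $M$ and $M'$ are chosen below.

At integer $a$ and $b$, every argument of $\vartheta$ is within $\frac1{12}$ of an integer, where $\vartheta$ is affine with rational coefficients. For both $b=1$ and $b=2$, the terms with $j=2$ vanish and those with $j=0$ have their arguments in $[\frac34,\infty)$. Hence $u_{ij}$ has the stated form.

We verify $u\in\mathscr C_s(T')$ through its distributional second derivatives. Let $\mathcal A$ be the set where $a$ or $a-1$ lies in $[\frac13,\frac23]$, and let $\mathcal B_j$ be the set where $b-j\in[\frac13,\frac23]$. Second derivatives of $\bar u$ which involve $a$ are bounded and vanish outside $\mathcal A$. Those which involve $b$ are bounded and vanish outside $\mathcal B_0\cup\mathcal B_1\cup\mathcal B_2$.

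\emph{Signs.} By (a), $\partial_{xy}u\leq0$. By (b),
$$
\partial_{ab}u=\sum_{i\leq1,\,j\leq2}\chi'(a-i)\chi'(b-j)\,(h_{i+1,j+1}-h_{i,j+1}-h_{i+1,j}+h_{ij})\leq0 .
$$
The function $-s_{av}\partial_{av}\Theta$ is nonnegative and is at least $\eta$ on $\mathcal A$. Likewise $-s_{bv}\partial_{bv}\Theta$ is nonnegative and is at least $\eta$ on $\mathcal B_0\cup\mathcal B_2$. On $\mathcal B_1$ we have $s_{bv}\partial_{bv}\bar u\geq0$ by (d). So all six signs are right for large $M$. Fix such an $M\geq2/\eta^2$.

\emph{Concavity.} Let $\partial^2$ be the second derivative in a direction $(p,q)$, where $p\in\R^2$ refers to $(a,b)$ and $q\in\R^2$ to $z$. Then
$$
\partial^2\bar u=\sum_{i,j}\phi_i\psi_j\,\partial_q^2h_{ij}+\mathcal R .
$$
The remainder vanishes outside $\mathcal A\cup\mathcal B_0\cup\mathcal B_1\cup\mathcal B_2$ and is bounded by a multiple of $|p|^2+|p||q|$. Thus $\mathcal R\leq C|p|^2+|q|^2$ for some constant $C$. The sum is a nonpositive measure, and by (c) it is at most $-2|q|^2$ on $\mathcal B_1$. We have $\partial^2\Theta\geq0$ everywhere. On $\mathcal A\cup\mathcal B_0\cup\mathcal B_2$, the inequality $(\alpha-\beta)^2\geq\beta^2/2-\alpha^2$ gives
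$$
\partial^2\Theta\geq\tfrac12\eta^2|q|^2-2|p|^2 .
$$
Hence $\partial^2u\leq0$ as soon as $2M'\geq C+2M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:embed} (ii)]
Take $D^1,D^2$ from Lemma \ref{l:sep} (ii). Let the positive integer $B$ be a Lipschitz constant of $D^1,D^2,D^3$ for the $\ell^1$ norm.

\emph{Step 1. Piecewise linear barriers.} For a cell $c$, let $\pi_c^l(z)$ be the $\ell^1$ distance from $z$ to the segment of $\Gamma_l$ in $c$. If there is no such segment, let $\pi_c^l$ be the constant $2A+4$, which is the $\ell^1$ diameter of $Z$. For every cell $c$,
\begin{equation}\label{eq:lip}
D^1\geq-B\pi_c^1,\qquad D^2\geq-B\pi_c^2,\qquad D^3\leq B\pi_c^3\qquad\text{on }Z .
\end{equation}
Each $\pi_c^l$ is convex, $1$-Lipschitz in each variable and rational at rational points. It is also supermodular. Indeed, $|x-4k-\alpha t|+|-y+4Kk'-\beta t|$ is submodular in $(x,-y,t)$, so its minimum over $t\in[0,1]$ is submodular in $(x,-y)$.

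For $c=(k,k')$, put $\omega_c:=4k+4Kk'$ and
$$
\tau_c(z):=M_0\bigl((x+y-\omega_c)^2-(x+y)^2\bigr),\qquad M_0:=B(2A+4).
$$
The function $\tau_c$ is affine. Define the concave functions
\begin{align*}
N_0&:=\min_c\tau_c,&N_1&:=\min_c(\tau_c-B\pi_c^1),\\
N_2&:=\min_c(\tau_c-B\pi_c^1-B\pi_c^2),&N_3&:=\min_c(\tau_c-B\pi_c^3).
\end{align*}
The numbers $\omega_c$ are distinct multiples of $4$, and we order the cells by them. In each minimum, a later term minus an earlier term has partial derivatives at most $-8M_0+4B<0$. So the terms are submodular in $(c,x,y)$, and each $N_i$ is submodular.

Evaluate the minima defining $N_1$ and $N_3$ at a cell which is optimal for $N_0(z)$, and the minimum defining $N_2$ at a cell which is optimal for $N_1(z)$. With (\ref{eq:lip}) we obtain
\begin{equation}\label{eq:barrier}
N_1-N_0\leq D^1,\qquad N_2-N_1\leq D^2,\qquad D^3\leq N_0-N_3\qquad\text{on }Z .
\end{equation}
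On the cell $c$ we have $|x+y-\omega_c|\leq1$, so $\tau_{c'}-\tau_c\geq8M_0$ for $c'\neq c$. The subtracted terms lie between $0$ and $2M_0$. Hence all four minima are attained at $c$ there. Also $\pi_c^1$ is constant along a segment of $\Gamma_2$ in $c$. Consequently
\begin{equation}\label{eq:touch}
N_1=N_0\text{ on }\Gamma_1,\qquad N_2=N_1\text{ on }\Gamma_2,\qquad N_3=N_0\text{ on }\Gamma_3,
\end{equation}
and in each case the common value is affine along every segment of the family.

\emph{Step 2. The slices.} Let $Q:=-M_1|z|^2$, where the integer $M_1$ is so large that $Q$, $Q+D^1$ and $Q+D^3$ stay concave after adding $|z|^2$. Let $\ell:=B(s_{bx}x+s_{by}y)$, and take an integer $M_2\geq\max_Z|D^1+\ell|$. Define $h_{ij}$ by the table
$$
\begin{array}{c|ccc}
&i=0&i=1&i=2\\\hline
j=3&N_0&N_1+\ell-M_2&N_2-2M_2\\
j=2&Q&Q+D^1+\ell-M_2&Q+D^3-2M_2\\
j=1&Q&Q&Q+D^3\\
j=0&N_3&N_3&N_0
\end{array}
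$$
Conditions (a) and (c) of Lemma \ref{l:ext} hold by construction, and (d) holds by the choice of $\ell$. For $j=0,1,2,3$, the increments are
\begin{align*}
h_{1j}-h_{0j}&:\quad0,\quad0,\quad D^1+\ell-M_2,\quad N_1-N_0+\ell-M_2,\\
h_{2j}-h_{1j}&:\quad N_0-N_3,\quad D^3,\quad D^2-\ell-M_2,\quad N_2-N_1-\ell-M_2 .
\end{align*}
Both sequences are nonincreasing by (\ref{eq:barrier}) and the choice of $M_2$. So (b) holds too. Let $u$ be the function given by the lemma.

\emph{Step 3. The tests.} The quantities (\ref{eq:V1}) vanish because the slices $u_{i2}$ are separable. The quantities (\ref{eq:V2}) vanish because $u_{i2}-u_{i1}$ is constant for $i=0,2$. The terms $\lambda_i,\mu_j$ cancel in $E^l$, and
$$
E^1=D^1-(N_1-N_0),\qquad E^2=D^2-(N_2-N_1),\qquad E^3=(N_0-N_3)-D^3 .
$$
At the endpoints of $\gamma\in\Gamma_l$ we have $D^l=0$, so $E^l=0$ by (\ref{eq:touch}). Up to affine functions, $W^1,W^2,W^3$ equal $N_0,N_1,N_0$, so $W^l\circ\gamma$ is affine. Thus $V_0(u)=0$.

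The function $u\circ P_j-u\circ P_j'$ equals $g_j$ plus an affine function. Since $g_j(0)=g_j(1)=0$, we get $g^u=g$, and then $V(u)=0$ by (D3).

The table shows that $u\circ P_j'$ and $u\circ P_j-g_j$ are rational polynomials. In particular $u$ is rational at $P_j(\zeta)$ and $P_j'(\zeta)$ for $\zeta\in F_j$. The functions $N_i$ are rational at rational points. Wherever $V_0$ evaluates an entry containing $D^1$ or $D^3$, that function vanishes. So $u$ is rational at all points of $V$.
\end{proof}

\section{Embedding infinite linear programs}\label{sec:lattice}

Dilations by different primes act as independent shifts. We use this to pass from functions on an interval to arrays indexed by $\N^p$, where $\N=\{0,1,\dots\}$.

\begin{definition}
A \emph{lattice system} for arrays $f_1,\dots,f_J:\N^p\to\R$ consists of the conditions $f_j\geq0$ and finitely many \emph{rules} of the form
\begin{equation}\label{eq:rule}
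\sum_kc_kf_{j_k}(v+o_k)\geq0\qquad\text{for all }v\in\N^p\text{ such that }v_i=0\text{ for }i\in I .
\end{equation}
The sum is finite, $c_k\in\Q$, $o_k\in\N^p$, and the set $I\subset\{1,\dots,p\}$ may be empty.
\end{definition}

Let $q_1,\dots,q_p$ be distinct odd primes with product $q$, and put $n(v):=2q_1^{v_1}\cdots q_p^{v_p}$.

\begin{lem}\label{l:lattice}
For every lattice system there is a dilation system, whose unknowns include $g_1,\dots,g_J$, such that the formula
\begin{equation}\label{eq:fg}
f_j(v)=n(v)^4g_j(1/n(v))
\end{equation}
has the following properties.
\begin{itemize}
\item[(i)] For an $\epsilon$-solution of the dilation system, $f$ satisfies each inequality of the lattice system at $v$ with right hand side $-n(v)^5\epsilon$.
\item[(ii)] Every bounded solution $f$ of the lattice system comes from a solution of the dilation system of class $C^{1,1}$.
\end{itemize}
\end{lem}

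\begin{proof}
We add an unknown $G_b$ for each residue $b$ modulo $q$. For a rule (\ref{eq:rule}), let $a_k$ be the odd integer $n(o_k)/2$. The inequalities (D2) are
\begin{align}
G_b(t)-G_{q_ib}(t/q_i)&\geq0,\label{eq:guard}\\
\sum_kc_ka_k^4g_{j_k}(t/a_k)+G_b(t)&\geq0.\label{eq:guarded}
\end{align}
We impose (\ref{eq:guard}) for all $b$ and $i$. We impose (\ref{eq:guarded}) for every rule and every $b$ that is divisible by no $q_i$ with $i\in I$. In (D3), all unknowns vanish at $0$, $1$, all $1/q_i$ and all $1/a_k$, and in addition $G_2(1/2)=0$.

Part (i). Start from $G_2(1/2)\leq\epsilon$. Induction with (\ref{eq:guard}) gives $G_{n(v)}(1/n(v))\leq(|v|_1+1)\epsilon$. If $v_i=0$ for $i\in I$, we may take $b=n(v)$ and $t=1/n(v)$ in (\ref{eq:guarded}). Since $a_kn(v)=n(v+o_k)$, multiplication by $n(v)^4$ gives
$$
\sum_kc_kf_{j_k}(v+o_k)\geq-(|v|_1+2)n(v)^4\epsilon\geq-n(v)^5\epsilon .
$$
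Also $f_j(v)\geq-n(v)^4\epsilon$ by (D1).

Part (ii). Let $\beta\geq0$ be a smooth function which equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $[-\frac13,\frac13]$. For real $\nu$, put
$$
\tilde f_j(\nu):=\sum_vf_j(v)\beta(\nu-n(v)),\qquad
\Pi_b(\nu):=\cos^2\frac{\pi\nu}2\,\sin^2\frac{\pi(\nu-b)}q .
$$
For a large constant $C$, define
$$
g_j(t):=t^4\tilde f_j(1/t),\qquad G_b(t):=Ct^4\Pi_b(1/t),
$$
with value $0$ at $t=0$. These functions are nonnegative and satisfy (\ref{eq:fg}). They vanish at reciprocals of odd integers, and $G_2(1/2)=0$. The second derivative of $t^4\varphi(1/t)$ is $12t^2\varphi(1/t)-6t\varphi'(1/t)+\varphi''(1/t)$, which is bounded for $\varphi=\tilde f_j$ and $\varphi=\Pi_b$. So they are of class $C^{1,1}$.

For an odd positive integer $k$, we have $|\cos k\theta|\leq k|\cos\theta|$ and $|\sin k\theta|\leq k|\sin\theta|$. Hence $\Pi_{q_ib}(q_i\nu)\leq q_i^4\Pi_b(\nu)$, which is (\ref{eq:guard}).

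With $\nu=1/t$, inequality (\ref{eq:guarded}) reads $\Sigma(\nu)+C\Pi_b(\nu)\geq0$, where $\Sigma(\nu):=\sum_kc_k\tilde f_{j_k}(a_k\nu)$ is bounded. A zero $n$ of $\Pi_b$ is an integer which is odd or congruent to $b$. The function $\Sigma$ is constant within distance $1/(4\max_ka_k)$ of $n$, and this constant is nonnegative. Indeed, if $n$ is not of the form $n(v)$, then neither is any $a_kn$, and $\Sigma(n)=0$. If $n=n(v)$, then $n$ is even, so $n\equiv b$ and $v_i=0$ for $i\in I$. In that case $\Sigma(n)\geq0$ by (\ref{eq:rule}). Outside these neighbourhoods, the periodic function $\Pi_b$ is bounded away from zero. So (\ref{eq:guarded}) holds for large $C$.
\end{proof}

Apply Theorem \ref{th:embed} to this dilation system and put
$$
f_j^u(v):=n(v)^4g_j^u(1/n(v)).
$$
As a functional of $u$, this is a balanced test with at most six points. It can be computed from $(j,v)$, because $P_j$ and $P_j'$ are fixed rational maps. Since $g_j^u$ is bounded for continuous $u$, Theorem \ref{th:embed} and Lemma \ref{l:lattice} together give the next result.

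\begin{theorem}\label{th:lattice}
Let $m\geq4$, and let a sign pattern $s$ and a lattice system be given. The tests $V$ and $f_j^u(v)$ have the following properties.
\begin{itemize}
\item[(i)] For $u\in\mathscr C_s(T)$, we have $V(u)\geq0$ and $\sup_{j,v}|f_j^u(v)|/n(v)^4<\infty$. Each inequality of the system holds for $f^u$ at $v$ with right hand side $-n(v)^5V(u)$. In particular, $f^u$ is a solution if $V(u)\leq0$.
\item[(ii)] Every bounded solution equals $f^u$ for a Lipschitz $u\in\mathscr C_s(T)$ with $V(u)=0$.
\end{itemize}
\end{theorem}

\section{Uncomputability of dominance and RMOCE}\label{sec:comp}

Throughout the section, $m\geq4$ and $s$ are fixed.

A \emph{counter machine} has states $1,\dots,J$ and counters $v\in\N^p$. It halts in state $J$. Every other state $j$ has an instruction of one of two kinds. The first adds one to counter $i$ and moves to state $j'$. The second subtracts one from counter $i$ and moves to $j'$ if $v_i>0$, and moves to $j''$ if $v_i=0$. For every recursively enumerable set $\mathcal H\subset\N$, there is a counter machine which halts from the configuration $c_k:=(1,ke_1)$ if and only if $k\in\mathcal H$, see \cite{Min67}. We fix such a machine for the halting set $\mathcal H$, which is not recursive.

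For a configuration $c=(j,v)$, write $f(c):=f_j(v)$. If $j\neq J$, let $c^+$ be the next configuration. For rational $\theta>0$, the condition
\begin{equation}\label{eq:step}
f(c)\leq\theta f(c^+)\qquad\text{for all }c=(j,v)\text{ with }j\neq J
\end{equation}
is a finite set of rules. An instruction of the first kind gives $f_j(v)\leq\theta f_{j'}(v+e_i)$. One of the second kind gives $f_j(v+e_i)\leq\theta f_{j'}(v)$ for all $v$, and $f_j(v)\leq\theta f_{j''}(v)$ for $v_i=0$.

\subsection{Stochastic dominance}

Write $\xi\succeq_s\eta$ if $\E[u(\xi)]\geq\E[u(\eta)]$ for all $u\in\mathscr U_s$.

\begin{theorem}\label{th:dom}
There is a computable sequence of pairs of lotteries $(\xi_k,\eta_k)$, with equal means and a bounded number of atoms, such that
$$
\xi_k\succeq_s\eta_k\iff k\notin\mathcal H .
$$
Hence the relation $\succeq_s$ between lotteries is undecidable. More precisely, it is complete among the problems with a recursively enumerable complement.
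\end{theorem}

\begin{proof}
Apply Theorem \ref{th:lattice} to (\ref{eq:step}) with $\theta:=1/(2q^5)$. Put $n_k:=n(ke_1)$. Choose $\xi_k,\eta_k$ so that $\E[u(\xi_k)]-\E[u(\eta_k)]$ is a positive multiple of the balanced test
$$
\Phi_k(u):=2n_k^5V(u)-f^u(c_k).
$$

Let $k\notin\mathcal H$, and let $c^0=c_k,c^1,\dots$ be the infinite run of the machine. The counters $v$ of $c^i$ satisfy $n(v)\leq q^in_k$. By Theorem \ref{th:lattice} (i), every $u\in\mathscr U_s$ satisfies
$$
f^u(c^i)\leq\theta f^u(c^{i+1})+q^{5i}n_k^5V(u).
$$
Iteration gives $f^u(c_k)\leq\theta^if^u(c^i)+2n_k^5V(u)$ for every $i$. The first term is $O(\theta^iq^{4i})$ and tends to zero. So $\Phi_k(u)\geq0$.

Let $k\in\mathcal H$. Put $f(c):=\theta^i$ if the machine halts from $c$ after exactly $i$ steps, and $f(c):=0$ if it never halts. This is a bounded solution of (\ref{eq:step}). Theorem \ref{th:lattice} (ii) and Proposition \ref{p:basic} (ii) give $\hat u\in\mathscr U_s$ with $V(\hat u)=0$ and $f^{\hat u}=\kappa f$. Then $\Phi_k(\hat u)=-\kappa f(c_k)<0$.

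Finally, whenever dominance fails, it fails for a rational polynomial in $\mathscr U_s$ by Proposition \ref{p:basic} (iii). These polynomials can be enumerated, so failure is recursively enumerable.
\end{proof}

The classical dominance theorems express an order through simple changes of a lottery. Call a functional an \emph{elementary transfer} if it is $u(w')-u(w)$ with $w'\geq w$, or $u(\lambda w+(1-\lambda)w')-\lambda u(w)-(1-\lambda)u(w')$ with $\lambda\in[0,1]$, or the left hand side of (\ref{eq:sign}). Real parameters are allowed.

\begin{cor}\label{cor:transfers}
There are lotteries with $\xi\succeq_s\eta$ such that $\E[u(\xi)]-\E[u(\eta)]$ is not a finite nonnegative combination of elementary transfers.
\end{cor}

\begin{proof}
For a given number of transfers, the existence of such a combination is a first order sentence about $\R$. If a combination existed whenever $\xi\succeq_s\eta$, dominance would be recursively enumerable by Tarski's theorem. So would the complement of $\mathcal H$, which is false.
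\end{proof}

\subsection{Lower bound on the error in the optimal value}

We now turn to the RMOCE. For a rational $\delta>0$, take the sure income $\xi\equiv2\delta\mathbf 1$ and the additive piecewise linear nominal utility function
$$
u^0(w):=\frac1m\sum_{i=1}^m\min\{1,w_i/\delta\}.
$$
It belongs to $\mathscr U_s$ for every $s$. For $0<r\leq1$, let
$$
\mathbb B(u^0,r):=\{u\in\mathscr U_s:\ u\text{ has modulus at most }1/\delta,\ \|u-u^0\|\leq r\}.
$$
The norm is either that of $L^1(T)$ or the sup norm. For one attribute these give the Kantorovich and Kolmogorov balls of \cite{WX22}. For $r=1$ the constraint on the norm is void.

\begin{theorem}\label{th:rmoce}
For every sufficiently small rational $\delta>0$, the following assertions hold.
\begin{itemize}
\item[(i)] Let $0<r\leq1$. From $k\in\N$ one can compute two pairwise comparisons, both satisfied by $u^0$, such that the RMOCE over the functions in $\mathbb B(u^0,r)$ which satisfy them obeys
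$$
R(\xi)=2\quad\text{if }k\in\mathcal H,\qquad R(\xi)\leq2-2r(1-2\delta)\quad\text{if }k\notin\mathcal H .
$$
Hence no algorithm computes all these values with error less than $(1-2\delta)r$.
\item[(ii)] There are three pairwise comparisons, all satisfied by $u^0$, such that the RMOCE over the functions in $\mathbb B(u^0,1)$ which satisfy them is the noncomputable number
$$
R(\xi)=2-2\varrho,\qquad\varrho:=\sum_{k\notin\mathcal H}3^{-k-1}.
$$
\end{itemize}
\end{theorem}

\begin{proof}
Consider the lattice system formed by (\ref{eq:step}) with $\theta=1$, the rule $f_J(v)\leq0$, and the rules
$$
\varphi(v+e_1)\leq\varphi(v),\quad f_1(v)\leq\varphi(v),\quad\psi(v)\leq\varphi(v),\quad3\psi(v)\leq f_1(v)+\psi(v+e_1)
$$
for two further unknowns $\varphi$ and $\psi$. Every solution satisfies
\begin{equation}\label{eq:forced}
f(c_k)=0\quad\text{for }k\in\mathcal H,\qquad\psi(0)\leq\varrho\,\varphi(0).
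\end{equation}
The first claim holds because $f$ is nonnegative, does not decrease along a run and vanishes in state $J$. For the second, iterate the last rule to get
$$
\psi(0)\leq\sum_{k<i}3^{-k-1}f(c_k)+3^{-i}\psi(ie_1)\leq(\varrho+3^{-i})\varphi(0).
$$

A bounded solution is obtained as follows. Let $f(c):=1$ if the machine never halts from $c$, and $f(c):=0$ otherwise. Let $\varphi:=1$ and $\psi(v):=\sum_k3^{-k-1}f_1(v+ke_1)$. Let $u^*$ be the corresponding function from Theorem \ref{th:lattice} (ii), and let $\hat u$ and $\kappa$ be obtained from $u^*$ by Proposition \ref{p:basic} (ii). Then $\hat u(\delta\mathbf 1)\leq2\delta$ and
$$
V(\hat u)=0,\qquad f^{\hat u}(c_k)=\kappa\ \text{ for }k\notin\mathcal H,\qquad
\varphi^{\hat u}(0)=\kappa,\qquad\psi^{\hat u}(0)=\kappa\varrho .
$$
Take $\delta\leq\frac14$ so small that the points of $V$ and the segments $P_j,P_j'$ lie in $[\delta,1]^m$. Since $u^0=1$ on this box, all the tests of Theorem \ref{th:lattice} vanish at $u^0$. Being balanced, they also vanish at $u^{\rm lin}$. By Proposition \ref{p:basic} (i), it remains to find the infimum of $u(\delta\mathbf 1)$.

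Part (i). Fix an integer $\Lambda\geq1/(r\kappa)$, which does not depend on $k$. Use the comparisons
$$
V(u)\leq0,\qquad u(\mathbf 1)-u(\delta\mathbf 1)\leq\Lambda f^u(c_k).
$$
Both hold for $u^0$. If $k\in\mathcal H$, then (\ref{eq:forced}) forces $u(\delta\mathbf 1)=1$ for every feasible $u$. If $k\notin\mathcal H$, take $u:=(1-r)u^0+r\hat u$. This function lies in $\mathbb B(u^0,r)$, and it is feasible because $V(u)=0$ and $\Lambda f^u(c_k)=\Lambda r\kappa\geq1$. It has $u(\delta\mathbf 1)\leq1-r(1-2\delta)$. An approximation with error less than half the gap would decide $\mathcal H$.

Part (ii). Note that $0<\varrho\leq\frac12$. Fix an integer $\Lambda$ so large that $\mu:=1/(\Lambda\kappa)\leq\min\{\varrho,\frac14\}$. Use the comparisons
$$
V(u)\leq0,\qquad\Lambda\varphi^u(0)\leq u(\mathbf 1)-u(\mathbf 0),\qquad
u(\mathbf 1)-u(\delta\mathbf 1)\leq\Lambda\psi^u(0).
$$
They hold for $u^0$. By (\ref{eq:forced}), every feasible $u$ has $1-u(\delta\mathbf 1)\leq\varrho$. For $\lambda\in[0,1]$, put
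$$
u_\lambda:=\mu\hat u+(1-\mu)\bigl(\lambda u^{\rm lin}+(1-\lambda)u^0\bigr)\in\mathbb B(u^0,1).
$$
Then $V(u_\lambda)=0$, $\Lambda\varphi^{u_\lambda}(0)=1$ and $\Lambda\psi^{u_\lambda}(0)=\varrho$. The quantity $1-u_\lambda(\delta\mathbf 1)$ is at most $\mu\leq\varrho$ for $\lambda=0$, and at least $(1-\mu)(1-\delta)\geq\frac9{16}>\varrho$ for $\lambda=1$. So it equals $\varrho$ for some $\lambda$, and this $u_\lambda$ is feasible and optimal.

Two numbers with ternary digits in $\{0,1\}$ that first differ in the coefficient of $3^{-k-1}$ are at least $3^{-k-1}/2$ apart. Approximations of $\varrho$ to arbitrary accuracy would therefore decide $\mathcal H$.
\end{proof}

For the sup norm, the bound in part (i) is sharp as $\delta\to0$. Indeed, whenever $u^0$ is feasible, $R(\xi)$ lies between $M_{u^0}(\xi)-2r$ and $M_{u^0}(\xi)$. The midpoint has error at most $r$ and ignores the comparisons altogether. Part (ii) shows that the RMOCE need not be the optimal value of any finite linear, semidefinite or polynomial program with rational data, since such values are algebraic. Note also that the optimal consumption $\delta\mathbf 1$ lies on the diagonal. The theorem therefore covers the robust version of model (MMOCE-B) in \cite{WX22}, where the attributes are consumed in fixed proportions.

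\subsection{Consistency of elicited values}

The next theorem shows that Afriat's inequalities have no effective counterpart for $\mathscr C_s(T)$.

\begin{theorem}\label{th:interp}
Given finitely many rational points of $T$ and rational values at these points, it is undecidable whether some nondecreasing $u\in\mathscr C_s(T)$ takes these values. The same holds without monotonicity.
\end{theorem}

\begin{proof}
Use the lattice system and the function $u^*$ from the preceding proof. After adding an integer multiple of $u^{\rm lin}$, we may assume that $u^*$ is nondecreasing. Put $g_1:=g_1^{u^*}$. By Theorem \ref{th:embed} (ii), $u^*$ is rational at the points of $V$, and $H:=u^*\circ P_1-g_1$ and $H':=u^*\circ P_1'$ are rational polynomials. Since $[g_1]=g_1$, we have $[H-H']=0$.

Given $k$, put $t_k:=1/n(ke_1)$. Prescribe the values of $u^*$ at the points of $V$ and at $P_1(0)$, $P_1(1)$, $P_1'(0)$, $P_1'(1)$ and $P_1'(t_k)$. Prescribe the value $H(t_k)+t_k^4$ at $P_1(t_k)$. These data are rational and computable from $k$.

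If $k\notin\mathcal H$, then $g_1(t_k)=t_k^4$ and $u^*$ fits the data. Conversely, any $u\in\mathscr C_s(T)$ that fits them has $V(u)=0$ and $f^u(c_k)=1$. By (\ref{eq:forced}), this implies $k\notin\mathcal H$.
\end{proof}

\section{Extensions}\label{sec:ext}

\subsection{Other classes of utility functions}

The proof of Theorem \ref{th:embed} (i) uses only continuity, the four signs $s_{ab},s_{xy},s_{bx},s_{by}$, and concavity in the pair $(x,y)$. Dominance and interpolation therefore remain undecidable for every class which contains $\mathscr C_s(T)$ and has these properties. In particular, the other signs may be left unspecified, and joint concavity in two attributes is enough. In the other direction, Proposition \ref{p:basic} (iii) shows that Theorem \ref{th:dom} is unchanged if only smooth or polynomial utility functions are admitted.

\subsection{Approximation under Slater's condition}

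The comparison $V(u)\leq0$ in Theorem \ref{th:rmoce} can only hold as an indifference. Degeneracy of this kind is necessary for the conclusion. Slater's condition is also used by Guo et al.~\cite{GXZ24} to derive error bounds for single-attribute PRO.

\begin{prop}\label{p:slater}
Let $\mathcal U$ consist of the functions in $\mathscr U_s$ which have modulus at most a rational number $L>1$ and satisfy finitely many pairwise comparisons. Assume that some member of $\mathcal U$ satisfies all the comparisons strictly. Then $R(\xi)$ can be computed to any prescribed accuracy from these data and the lottery $\xi$.
\end{prop}

\begin{proof}
The variable $x$ ranges over a rational box, and the objective is $2L$-Lipschitz in $x$. So it suffices to approximate the inner infimum at a rational $x$.

For upper bounds, enumerate the rational polynomials in $\mathcal U$ by Tarski's theorem. Mixing with the strictly feasible function and applying Proposition \ref{p:basic} (iii) shows that they are dense in $\mathcal U$.

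For lower bounds, consider the grid $T_n:=T\cap(n!)^{-1}\mathbb Z^m$, which contains all the data points for large $n$. Minimize over functions on $T_n$, subject to those conditions defining $\mathcal U$ that involve only points of $T_n$, with concavity imposed at midpoints. This is a linear program. Its value is a lower bound and does not decrease with $n$. A diagonal subsequence of minimizers converges on $T\cap\Q^m$ to a Lipschitz function whose continuous extension lies in $\mathcal U$. So the lower bounds converge to the infimum.

Run both procedures until the two bounds are close enough.
\end{proof}

Exact questions remain undecidable in this setting. Theorem \ref{th:dom} involves no comparisons, and the function $\hat u$ in its proof has modulus at most $2$.

\section{Conclusion}\label{sec:concl}

We have examined whether the computational theory of the RMOCE extends to several attributes when concavity and the signs of the cross derivatives are both known. From four attributes on, it does not. First, a single indifference between finite lotteries can impose an infinite linear program on the utility function. Second, stochastic dominance and interpolation are undecidable for this class, and dominance has no description by finitely many transfers. Third, two pairwise comparisons suffice to prevent approximation of the RMOCE, and three can make it a noncomputable number.

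A modeller can regain exact linear programs by requiring concavity only in each attribute separately, or regain approximability through a Lipschitz bound and Slater's condition. Our instances are worst cases and say nothing about typical elicited data. The construction needs two attributes to index the slices and two to carry the dilations, so the cases of two and three attributes remain open.

\end{document}
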